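# Penalty growth and false infeasibility in an Augmented Lagrangian algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity of the safeguarded Augmented Lagrangian algorithm Algencan was analyzed in [E. G. Birgin and J. M. Martínez, Complexity and performance of an Augmented Lagrangian algorithm, arXiv:1907.02401, 2019]. The bounds grow with the box that safeguards the multipliers, and in practice this box is so large that a run may end without reaching it. This work determines what the algorithm reveals about infeasibility without the help of the safeguard. The answer consists of two exact thresholds on the factor $\gamma$ by which the penalty parameter is increased. The first gives the accuracy with which stationarity of the infeasibility can be guaranteed at a cost independent of the box. Beyond it, the algorithm may cycle between infeasible points even if the infeasibility measure is strongly convex and has a zero. The second decides which infeasible local minimizers of that measure attract the iterates.

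## 1 Introduction

The method of multipliers of Hestenes [10] and Powell [14] minimizes a sequence of shifted quadratic penalty functions. The shift is the quotient of the multiplier estimate and the penalty parameter. Algencan [1] keeps the estimates in a box, so the shifts vanish when the penalty parameter diverges. For this reason, all its limit points are stationary for the infeasibility measure.

Birgin and Martínez [5, Thm. 3.5] made this property quantitative. They bounded the effort needed to find either an approximate KKT point or an infeasible point that is approximately stationary for the infeasibility. The penalty parameter in their bound is proportional to the radius $B$ of the box. However, their implementation takes $B=10^{16}$ and gives up when the penalty parameter reaches $10^{20}$, which is interpreted as a sign that an infeasible local minimizer of the infeasibility is near. So the safeguard on which the proof rests may never act. This leads to our question: *when can the algorithm be misled about infeasibility if the safeguard does not act?*

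Earlier analyses control the shifts by other means. Conn, Gould, and Toint [7] update the multipliers only when the constraint violation is small. Grapiglia and Yuan [9] use a feasible initial point. Birgin, De Marchi, and Mehlitz [3] let the box grow in a controlled way and extend the bounds of [5]. Under a Polyak–Łojasiewicz condition on the infeasibility, convergence has been proved with damped multiplier steps [15], without multipliers [8], and with safeguards [11]. Infeasible limit points of safeguarded methods were studied in [4, 6]. The closest work is that of Kanzow and Steck [12], who showed that removing the safeguard may produce nonstationary limit points. In their example the infeasibility measure has an infeasible stationary point, and no threshold is involved.

In this paper, we show that the answer is governed by the penalty growth factor $\gamma$.

1. With a monotone subproblem solver, the algorithm finds an approximate KKT point or an infeasible point at which the relative gradient of the infeasibility is below any given $\sigma>2\gamma/(1+\gamma^2)$. The bounds do not depend on $B$, which may be infinite. No feasible point or constraint qualification is assumed.
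2. The constant $2\gamma/(1+\gamma^2)$ is optimal for $\gamma\ge5$ and the progress ratio $\tau=1/2$ of Algencan. The example has one variable and a strongly convex infeasibility measure. Its iterates are those of the Newton solver of [5].
3. Without the safeguard, a nondegenerate infeasible local minimizer of the infeasibility attracts the iterates if $\gamma>2\theta-1$ and is almost surely not their limit if $\gamma<2\theta-1$. Here $\theta$ compares the Gauss–Newton matrix with the true Hessian. With the safeguard, all such minimizers attract.

Section 2 states the algorithm. Section 3 contains the complexity results, and Section 4 proves that their threshold is sharp. Section 5 deals with infeasible limit points. Section 6 presents conclusions.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $P_C$ for the projection onto a closed convex set $C$. The Jacobian of $c$ is $c'$. The normal cone to $\Omega$ at $x$ is $\mathcal N(x)$.

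## 2 Augmented Lagrangian

The problem is

$$\text{Minimize } f(x) \text{ subject to } h(x)=0,\quad g(x)\le0,\quad x\in\Omega=[\ell,u], \tag{1}$$

where $\ell<u$ and $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^1$. Let $c=(h,g)$ and $K=\mathbb R^m\times\mathbb R^p_+$. The residual, the infeasibility measure, and the Augmented Lagrangian are

$$r(x)=P_K(c(x)),\qquad \Phi(x)=\tfrac12\|r(x)\|^2,\qquad L_\rho(x,\lambda)=f(x)+\frac1{2\rho}\|P_K(\lambda+\rho c(x))\|^2 .$$

**Algorithm 2.1:** Let $x^0\in\Omega$, $\rho_1>0$, $\gamma>1$, $\tau\in(0,1)$, $B\in(0,\infty]$, $\bar\lambda^1\in K$ with $\|\bar\lambda^1\|_\infty\le B$, and tolerances $0<\varepsilon_k\le\varepsilon$ be given. Set $k\leftarrow1$.

**Step 1.** Compute $x^k\in\Omega$ such that

$$\operatorname{dist}\big(-\nabla L_{\rho_k}(x^k,\bar\lambda^k),\,\mathcal N(x^k)\big)\le\varepsilon_k. \tag{2}$$

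**Step 2.** Set $\lambda^{k+1}=P_K(\bar\lambda^k+\rho_kc(x^k))$ and $v^k=(\lambda^{k+1}-\bar\lambda^k)/\rho_k$. If $k=1$ or

$$\|v^k\|\le\tau\|v^{k-1}\|, \tag{3}$$

set $\rho_{k+1}=\rho_k$. Otherwise, set $\rho_{k+1}=\gamma\rho_k$.

**Step 3.** Set $\bar\lambda^{k+1}=\lambda^{k+1}$ if $\|\lambda^{k+1}\|_\infty\le B$, and $\bar\lambda^{k+1}=0$ otherwise. Increase $k$ by one and return to Step 1.

This is Algorithm 2.1 of [5] with the safeguarding rule of its implementation and two small changes. First, (2) uses the normal cone, so it implies the projected gradient condition of [5]. Second, (3) uses the norm of $v^k$ instead of the larger of the norms of its equality and inequality blocks. Neither change affects the example of Section 4. The case $B=\infty$ is the classical method of multipliers.

We have $\nabla L_{\rho_k}(x^k,\bar\lambda^k)=\nabla f(x^k)+c'(x^k)^T\lambda^{k+1}$. Moreover, $v_i^k=c_i(x^k)$ for an equality, while for an inequality

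$$v^k_i=\max\{c_i(x^k),\,-\bar\lambda^k_i/\rho_k\}. \tag{4}$$

Thus, if $\|v^k\|\le\delta$, the point $x^k$ satisfies the KKT conditions with tolerance $\varepsilon$ for optimality and $\delta$ for feasibility and complementarity (see [5, Lem. 3.1]).

Let $M_f$ and $M_c>0$ be the maxima of $\|\nabla f\|$ and $\|c'\|$ on $\Omega$, and let $\Delta_f=\max_\Omega f-\min_\Omega f$. At an infeasible $x\in\Omega$, we define the *relative gradient of the infeasibility* by

$$\chi(x)=\frac{\operatorname{dist}(-\nabla\Phi(x),\mathcal N(x))}{M_c\,\|r(x)\|}.$$

Since $\nabla\Phi=c'^Tr$, we have $0\le\chi\le1$. The zeros of $\chi$ are the infeasible stationary points of $\Phi$ on $\Omega$.

## 3 Complexity

In this section we assume that $\tau\le1/2$ and that, for all $k\ge2$,

$$L_{\rho_k}(x^k,\bar\lambda^k)\le L_{\rho_k}(x^{k-1},\bar\lambda^k). \tag{5}$$

Any monotone solver started at the previous iterate satisfies (5). We also fix a number $\sigma$ such that

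$$\sigma_\gamma\equiv\frac{2\gamma}{1+\gamma^2}<\sigma<1 .$$

By continuity, there exists $\Gamma\in(\sqrt\gamma,\gamma)$ with $\sigma_\Gamma=2\Gamma/(1+\Gamma^2)<\sigma$. Define

$$\omega=\frac{\Gamma^2-1}{\Gamma^2+1}=\sqrt{1-\sigma_\Gamma^2},\qquad \nu=1-\frac{\log\Gamma}{\log\gamma},\qquad C_0=\frac{M_f+\varepsilon}{M_c(\sigma-\sigma_\Gamma)},$$

$$C=\max\left\{1,\ \frac2{\rho_1}\left(\Gamma\|\bar\lambda^1\|+\frac{4C_0+\sqrt{2\rho_1\Delta_f}}{1-\sqrt\gamma/\Gamma}\right)\right\}.$$

None of these constants depends on $B$. The first lemma says that, away from stationary points of the infeasibility, a large multiplier cannot be aligned with its last increment.

**Lemma 3.1.** *If $\|r(x^k)\|\le\omega\|v^k\|$ or $\chi(x^k)\ge\sigma$, then*

$$\|\lambda^{k+1}\|\le C_0\quad\text{or}\quad\langle\lambda^{k+1},v^k\rangle\le\omega\|\lambda^{k+1}\|\,\|v^k\|. \tag{6}$$

*Proof:* Write $x=x^k$, $\lambda=\lambda^{k+1}$, $v=v^k$, and $r=r(x^k)$. By (4), for each $i$, either $v_i=r_i$, or $v_i\le0=r_i$ and $\lambda_i\ge0$. Hence

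$$\langle\lambda,v\rangle\le\langle\lambda,r\rangle\quad\text{and}\quad\|r\|\le\|v\|. \tag{7}$$

This proves (6) if $\|r\|\le\omega\|v\|$ or $\langle\lambda,r\rangle\le0$.

It remains to consider the case $\chi(x)\ge\sigma$, $\langle\lambda,r\rangle>0$, and $\|\lambda\|>C_0$. Let $\varphi$ be the angle between $\lambda$ and $r$, and let $t=\langle\lambda,r\rangle/\|\lambda\|^2$. Then $0<t\le\|r\|/\|\lambda\|$ and $\|r-t\lambda\|=\|r\|\sin\varphi$. By (2), $\operatorname{dist}(-c'(x)^T\lambda,\mathcal N(x))\le M_f+\varepsilon$. Since $\mathcal N(x)$ is a cone,

$$\sigma M_c\|r\|\le\operatorname{dist}(-c'(x)^Tr,\mathcal N(x))\le t(M_f+\varepsilon)+M_c\|r-t\lambda\|\le M_c\|r\|(\sigma-\sigma_\Gamma+\sin\varphi).$$

So $\sin\varphi\ge\sigma_\Gamma$, that is, $\cos\varphi\le\omega$. Now (6) follows from (7). $\square$

The next lemma is the main estimate. While the penalty parameter stays fixed, the multipliers grow by a factor of essentially at most $\Gamma$, however many iterations are performed.

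**Lemma 3.2.** *If (6) holds at iterations $1,\dots,k$, then $\|v^k\|\le C(\rho_1/\rho_k)^\nu$.*

*Proof:* For $j\ge0$, let *phase $j$* consist of those iterations among $1,\dots,k$ whose penalty parameter is $\rho=\rho_1\gamma^j$. Consider a nonempty phase. Let $k_0$ be its first iteration and $A_j=\|\bar\lambda^{k_0}\|$. We claim that every iteration $l$ of this phase satisfies

$$\|\lambda^{l+1}\|\le D_j\equiv\Gamma A_j+4C_0+\sqrt{2\rho\Delta_f}. \tag{8}$$

For $i$ in the phase, put $a_i=\|\lambda^{i+1}\|$ and $b_i=\rho\|v^i\|$, and define $F_i\ge0$ by

$$F_i^2=a_i^2+2\omega a_ib_i+b_i^2=(a_i+\omega b_i)^2+(1-\omega^2)b_i^2. \tag{9}$$

Note that $\max\{a_i,b_i\}\le F_i\le a_i+b_i$.

*The first iteration.* Let $i=k_0$. If the second alternative in (6) holds, the identity $\bar\lambda^i=\lambda^{i+1}-\rho v^i$ and the inequality $2a_ib_i\le a_i^2+b_i^2$ give

$$A_j^2\ge a_i^2-2\omega a_ib_i+b_i^2\ge\frac{1-\omega}{1+\omega}F_i^2=\frac{F_i^2}{\Gamma^2}.$$

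Otherwise, $a_i\le C_0$ and $b_i\le A_j+C_0$. In both cases $F_{k_0}\le\Gamma A_j+2C_0$. This proves (8) for $l=k_0$, so assume that $l>k_0$.

*The intermediate iterations.* Let $k_0<i<l$. The test (3) holds at $i$, so $b_i\le b_{i-1}/2$. If the second alternative in (6) holds, then

$$a_i^2=\langle\lambda^{i+1},\bar\lambda^i+\rho v^i\rangle\le a_i(a_{i-1}+\omega b_i).$$

Therefore $a_i+\omega b_i\le a_{i-1}+2\omega b_i\le a_{i-1}+\omega b_{i-1}$, and (9) gives $F_i\le F_{i-1}$. Otherwise, $F_i\le C_0+b_{k_0}\le C_0+F_{k_0}$. By induction,

$$F_{l-1}\le F_{k_0}+C_0\le\Gamma A_j+3C_0. \tag{10}$$

*Iteration $l$.* By (5) and (4),

$$\|\lambda^{l+1}\|^2\le\|P_K(\bar\lambda^l+\rho c(x^{l-1}))\|^2+2\rho\Delta_f\le\|\bar\lambda^l+\rho v^{l-1}\|^2+2\rho\Delta_f .$$

Since $\bar\lambda^l\in\{0,\lambda^l\}$, either alternative in (6) at iteration $l-1$ implies $\|\bar\lambda^l+\rho v^{l-1}\|\le F_{l-1}+C_0$. Together with (10), this proves (8).

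By (8), $A_{j+1}\le D_j$. Summing the resulting recurrence, we obtain

$$D_j\le\Gamma^{j+1}\|\bar\lambda^1\|+\big(4C_0+\sqrt{2\rho_1\Delta_f}\big)\sum_{i=0}^j\Gamma^{j-i}\gamma^{i/2}\le\tfrac12C\rho_1\Gamma^j .$$

If $k$ belongs to phase $j$, both $\|\lambda^{k+1}\|$ and $\|\bar\lambda^k\|$ are at most $D_j$. Hence $\|v^k\|\le C(\Gamma/\gamma)^j=C(\rho_1/\rho_k)^\nu$. $\square$

We can now state a counterpart of [5, Thm. 3.5] from which the safeguard has disappeared.

**Theorem 3.1.** *Let $\delta\in(0,1)$ and $B\in(0,\infty]$. There exists an iteration $k$ with*

$$k\le\left[2+\frac{\log(C/\delta)}{\nu\log\gamma}\right]\times\left[2+\frac{\log(C/\delta)}{\log(1/\tau)}\right]\quad\text{and}\quad\rho_k\le\gamma\rho_1(C/\delta)^{1/\nu}$$

*at which one of the following holds:*

1. *$\|v^k\|\le\delta$, so $x^k$ is an approximate KKT point;*
2. *$\|r(x^k)\|>\omega\delta$ and $\chi(x^k)<\sigma$.*

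*Proof:* Suppose that neither statement holds at iterations $1,\dots,l$. Each of these iterations satisfies the hypothesis of Lemma 3.1. By Lemma 3.2,

$$\delta<\|v^i\|\le C(\rho_1/\rho_i)^\nu\quad\text{for all } i\le l.$$

So $\rho_l<\rho_1(C/\delta)^{1/\nu}$, and there are at most $1+\log(C/\delta)/(\nu\log\gamma)$ phases. In a phase with $q\ge2$ iterations, (3) holds at every iteration other than the first and the last. Hence $\delta<C\tau^{q-2}$, that is, $q<2+\log(C/\delta)/\log(1/\tau)$. Thus $l$ is bounded by the product of these two bounds. Taking $l$ maximal and $k=l+1$ gives the result. $\square$

In particular, any relative accuracy $\sigma$ is attained without safeguards by choosing $\gamma\ge2/\sigma$. A positive lower bound on $\chi$ is the Polyak–Łojasiewicz condition mentioned in the Introduction. Under this condition, we obtain convergence with full multiplier steps.

**Theorem 3.2.** *Assume that $\chi(x)\ge\sigma$ at every infeasible $x\in\Omega$. Then, for every $B\in(0,\infty]$, we have $v^k\to0$. In particular, all limit points of $\{x^k\}$ are feasible.*

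*Proof:* Lemma 3.1 applies at every iteration. If $\rho_k\to\infty$, Lemma 3.2 shows that $v^k\to0$. Otherwise, (3) holds for all large $k$, with the same conclusion. Feasibility follows from (7). $\square$

## 4 Sharpness of the threshold

### 4.1 A cycle of infeasible points

In this section we show that both theorems fail when $\sigma<\sigma_\gamma$. The example is built so that the estimates for the first and the last iteration of a phase in Lemma 3.2 are almost equalities.

**Theorem 4.1.** *Let $\gamma\ge5$, $\tau\in[1/2,1)$, $\rho_1>0$, and $0<\sigma<\sigma_\gamma$. There exists a problem (1) with $n=1$, $m=2$, $p=0$, and $C^\infty$ data that has the following properties.*

1. *$\Phi$ is strongly convex, $x=0$ is feasible, and $\chi(x)>\sigma$ for all $x\ne0$ in $\Omega$.*
2. *With $\bar\lambda^1=0$ and $B=\infty$, Algorithm 2.1 has a run in which $x^k$ alternates between two infeasible points and $\rho_k\to\infty$.*
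3. *Each $x^k$ is an interior strict local minimizer of its subproblem. For $k\ge2$, it results from one Newton step taken at $x^{k-1}$, where the second derivative is positive, and (5) holds strictly.*
4. *With $B<\infty$, the same run takes place at least until $\rho_k>B/(2\gamma+2)$.*

*Proof:* Choose $\beta>\gamma$ so close to $\gamma$ that

$$\frac{2\beta}{1+\beta^2}>\sigma\quad\text{and}\quad(2\gamma-1)^2+\beta^2>4(1+\beta^2). \tag{11}$$

This is possible because, at $\beta=\gamma$, the second inequality reads $\gamma^2-4\gamma-3>0$. Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product, and define

$$\begin{aligned}
s_1&=2, & w_1&=-1+i\beta, & y_1&=s_1+w_1=1+i\beta,\\
s_2&=y_1,\qquad & w_2&=2\gamma-1-i\beta,\qquad & y_2&=s_2+w_2=\gamma s_1 .
\end{aligned}$$

The $s_j$ will be the shifts and the $w_j$ the constraint values. By (11), $|w_1|<|w_2|/2$, $|y_1|<2\gamma$, and $|w_2|<3\gamma$. The angle $\alpha_j$ between $w_j$ and $y_j$ is acute and satisfies

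$$\sin\alpha_1=\frac{2\beta}{1+\beta^2}>\sigma,\qquad\sin\alpha_2=\frac{\beta}{|w_2|}>\frac1{\sqrt5}>\frac5{13}\ge\sigma_\gamma>\sigma. \tag{12}$$

Put $\xi_1=|w_1|$, $\xi_2=-|w_2|$, and $\Omega=[-10\gamma,10\gamma]$.

*The curve of constraint values.* The line through $w_j$ orthogonal to $y_j$ is transversal to the circle of radius $|w_j|$ centered at the origin. So, for $t$ near $\xi_j$, it has a smooth parametrization

$$W(t)=te^{i\psi(t)},\qquad W(\xi_j)=w_j.$$

The radial component of $W'$ has modulus one. Hence $|W'(\xi_j)|=1/\sin\alpha_j<1/\sigma$ by (12).

In general $|W'(t)|^2=1+(t\psi'(t))^2$, so a bound on $|W'|$ is a bound on the slope of $\psi$ with respect to $\log|t|$. We extend $\psi$ by cutting off this slope smoothly outside small neighborhoods of $\xi_1$ and $\xi_2$. On each side of the origin, we then bring $\psi$ to zero with a small slope, which is possible since $\log|t|\to-\infty$ as $t\to0$. This gives $\psi\in C^\infty(\mathbb R)$, vanishing near the origin, with $\sup|W'|<1/\sigma$.

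*The parametrization.* Let $Q$ be a smooth convex function that vanishes near $0$ and equals $z^2/2$ for $|z|\ge1$. It is obtained by integrating a smooth odd nondecreasing function that vanishes near $0$, equals $z$ for $z\ge1$, and has integral $1/2$ on $[0,1]$. Let $\kappa_j=|\xi_j|/(\xi_1-\xi_2)\in(0,1)$. For small $\eta>0$, define

$$\Phi(x)=\frac{x^2}2+\sum_{j=1}^2(1-\kappa_j)\left[\eta^2Q\!\left(\frac{x-\xi_j}\eta\right)-\frac{(x-\xi_j)^2}2\right].$$

The two brackets have disjoint supports that exclude the origin. Therefore $\Phi''\ge\min\{\kappa_1,\kappa_2\}>0$ and

$$\Phi(\xi_j)=\xi_j^2/2,\qquad\Phi'(\xi_j)=\xi_j,\qquad\Phi''(\xi_j)=\kappa_j. \tag{13}$$

The function $t(x)=\operatorname{sign}(x)\sqrt{2\Phi(x)}$ is smooth and fixes $\xi_1$ and $\xi_2$. Moreover, $t'\to1$ uniformly as $\eta\to0$. We define

$$h(x)=W(t(x)),\qquad f(x)=\rho_1\langle s_1,h(x)\rangle .$$

Then $\Phi=|h|^2/2$, as the notation requires. At the endpoints of $\Omega$, $-\Phi'$ points inward. Hence, for $x\ne0$ and $\eta$ small,

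$$\chi(x)=\frac{t'(x)}{M_c}\ge\frac{\inf t'}{\sup t'\,\sup|W'|}>\sigma .$$

This proves statement 1.

*The subproblems.* Up to an additive constant, $L_{\rho_k}(x,\bar\lambda^k)/\rho_k$ equals $\frac12|h(x)+s|^2$, where $s=(\bar\lambda^k+\rho_1s_1)/\rho_k$. We call $s$ the effective shift, and write $\Psi_j=\frac12|h+s_j|^2$. Near $\xi_j$, the vector $h(x)-w_j$ is orthogonal to $y_j$, so

$$\Psi_j(x)=\tfrac12|y_j|^2+\tfrac12|h(x)-w_j|^2 .$$

Thus $\xi_j$ is a strict local minimizer of $\Psi_j$.

Since $s_{3-j}$ is a multiple of $y_j$, the function $\langle s_{3-j},h\rangle$ is constant near $\xi_j$. There, $\Psi_{3-j}$ differs from $\Phi$ by a constant. By (13), the Newton step for $\Psi_{3-j}$ leads from $\xi_j$ to $\xi_j-\xi_j/\kappa_j=\xi_{3-j}$. Both steps decrease the function, because

$$\Psi_2(\xi_1)-\Psi_2(\xi_2)=2(\beta^2-\gamma^2),\qquad\Psi_1(\xi_2)-\Psi_1(\xi_1)=2\gamma(\gamma+1). \tag{14}$$

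*The run.* Take $x^0=\xi_1$. The first effective shift is $s_1$. Suppose that the effective shift is $s_1$ at an odd iteration $k$, and take $x^k=\xi_1$. Either $k=1$, or (3) holds because $|w_1|<|w_2|/2$. So $\rho_{k+1}=\rho_k$, and the next effective shift is $s_1+w_1=s_2$. Take $x^{k+1}=\xi_2$. Now (3) fails, and the next effective shift is $(s_2+w_2)/\gamma=s_1$. By induction, statements 2 and 3 hold.

Finally, $\lambda^{k+1}=\rho_ky_j-\rho_1s_1$ when $x^k=\xi_j$. Therefore $\|\lambda^{k+1}\|\le(2\gamma+2)\rho_k$, which proves statement 4. $\square$

Statement 4 shows that the linear dependence on $B$ of the penalty bound in [5, Thm. 3.5] cannot be removed.

**Remark 1.** The cycle is attracting. If the effective shift is $s_j+z$ with $z$ small, then at the local minimizer near $\xi_j$ we have $h+s_j+z=y_j+P_jz$, where $P_j$ is the orthogonal projection onto the span of $y_j$. So two iterations reduce the size of the perturbation by a factor of at least $\gamma$.

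### 4.2 Implementation parameters

The implementation in [5, §5] uses $\gamma=10$ and $\tau=1/2$, for which the threshold is $\sigma_{10}=20/101\approx0.19802$. Take $\beta=10.001$ and $\sigma=0.198$, so that (11) holds, $\xi_1\approx10.05$, and $\xi_2\approx-21.47$.

The subproblem solver [5, Algorithm 4.1] then produces exactly the run above. Indeed, the directional derivatives of $\Psi_2$ and $\Psi_1$ along the two Newton steps have moduli smaller than $317$ and $677$. The decreases (14) are $0.040002$ and $220$. So both steps pass the Armijo test with its constant $10^{-4}$. Doubling a step leads to a point with $|h|>41$, where $\Psi_j>450>\Psi_j(\xi_j)$, so extrapolation is rejected. The implementation uses the sup-norm in (3). The outcomes of that test are unchanged if the plane is rotated so that $w_2$ lies on an axis.

Now let $\rho_1=10$ and $\zeta=10^{-6}$, and replace $h(x)$, $f(x)$, and $\Omega$ by $\zeta h(x/\zeta)$, $\zeta^2f(x/\zeta)$, and $\zeta\Omega$. Iterates and multipliers are multiplied by $\zeta$. We obtain $\|h(x^k)\|>10^{-5}$, far above the feasibility tolerance $10^{-8}$, and $\|\lambda^{k+1}\|\le2.2\times10^{-5}\rho_k$.

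Thus, in exact arithmetic, the penalty parameter reaches its limit $10^{20}$ while the multipliers remain inside the box of radius $10^{16}$. The outer iteration gives up, although the problem has no infeasible stationary point. This statement concerns the outer iteration and its subproblem solver, without scaling or acceleration. The separate feasibility phase that the code runs after a failure would find $x=0$.

## 5 Infeasible limit points

We now turn to problems in which $\Phi$ does have infeasible local minimizers. In this section, $f$ and $c$ are of class $C^2$, $\tau\in(0,1)$ is arbitrary, and (5) is not assumed. We write (2) as

$$e^k-\nabla L_{\rho_k}(x^k,\bar\lambda^k)\in\mathcal N(x^k),\qquad\|e^k\|\le\varepsilon_k. \tag{15}$$

In other words, $x^k$ is stationary for the subproblem perturbed by the linear term $-\langle e^k,x\rangle$. We denote the shift by $s^k=\bar\lambda^k/\rho_k$.

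An infeasible stationary point $x^*$ of $\Phi$ on $\Omega$ will be called a *nondegenerate minimizer* if:

- $g_j(x^*)\ne0$ for all $j$;
- $\partial\Phi(x^*)/\partial x_i\ne0$ for every variable at a bound;
- the Hessian $H$ of $\Phi$ at $x^*$ with respect to the free variables is positive definite.

Such points are isolated stationary points, so there are at most countably many.

Let $r^*=r(x^*)$, and let $I$ index the equalities and the inequalities violated at $x^*$. With derivatives taken in the free variables,

$$H=J^TJ+S,\qquad J=c_I'(x^*),\qquad S=\sum_{i\in I}r_i^*\nabla^2c_i(x^*).$$

The eigenvalues $\theta_1\ge\theta_2\ge\cdots$ of $H^{-1}J^TJ$ are real and nonnegative. We put $\theta(x^*)=\theta_1$, or $\theta(x^*)=0$ if there are no free variables.

**Theorem 5.1.** *Let $x^*$ be a nondegenerate minimizer. Assume that either*

1. *$B<\infty$, and set $s^*=0$; or*
2. *$B=\infty$ and $\gamma>2\theta(x^*)-1$, and set $s^*=r^*/(\gamma-1)$.*

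*There exist a neighborhood $U$ of $x^*$ and $\eta>0$ with the following property. If $\|s^N-s^*\|\le\eta$ and $\rho_N\ge1/\eta$, then (15) has exactly one solution in $U$ for $k=N$, and it is a strict local minimizer of the perturbed subproblem. If this solution is chosen and the penalty parameter is increased at iteration $N$, the choice can be repeated at all later iterations, and it yields $x^k\to x^*$.*

*Proof:* Divided by $\rho_k$, the perturbed subproblem has the objective

$$tf(x)-\langle w,x\rangle+\tfrac12\|P_K(c(x)+s)\|^2,\qquad(s,t,w)=(s^k,1/\rho_k,e^k/\rho_k).$$

Near $(x^*,s^*)$, the last term equals $\frac12\|c_I(x)+s_I\|^2$. At $x=x^*$ and $(s,t,w)=(s^*,0,0)$, the gradient is a positive multiple of $\nabla\Phi(x^*)$. So, for nearby parameters, all stationary points near $x^*$ lie on the face of $x^*$.

The Hessian in the free variables is $H$ in case 1. In case 2 it is

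$$J^TJ+\frac\gamma{\gamma-1}S=\frac{\gamma H-J^TJ}{\gamma-1},$$

which is positive definite because $\gamma>(\gamma+1)/2>\theta(x^*)$. The implicit function theorem gives a locally unique stationary point $x(s,t,w)$, of class $C^1$ in the parameters, which is a strict local minimizer. While the parameters stay close to $(s^*,0,0)$, the vectors $v^k$ stay close to $r^*\ne0$. Therefore (3) fails for $k>N$.

In case 1, $\lambda^{k+1}/\rho_k$ is close to $r^*$ and $\rho_k$ is large, so Step 3 resets the multipliers. Hence $s^k=0$ for $k>N$, and $x^k\to x(0,0,0)=x^*$.

In case 2, one iteration is the map

$$(s,t)\mapsto\frac1\gamma\big(P_K(c(x(s,t,w))+s),\ t\big).$$

For $w=0$ it fixes $(s^*,0)$. Its derivative there is block triangular, with diagonal blocks $1/\gamma$ for $t$, zero for the components of $s$ outside $I$, and

$$\frac1\gamma\Big[\mathrm{Id}-(\gamma-1)J(\gamma H-J^TJ)^{-1}J^T\Big]$$

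for $s_I$. Every eigenvalue of the last block is $1/\gamma$ or one of the numbers $(1-\theta_i)/(\gamma-\theta_i)$. These have modulus smaller than one, since $\theta_i<(\gamma+1)/2$.

So the map is a local contraction in a suitable norm. The term $w$ adds an error $O(\varepsilon/\rho_k)$, which is small and tends to zero. It follows that $(s^k,1/\rho_k)$ remains near $(s^*,0)$ and converges to it. Thus $x^k\to x^*$. $\square$

In case 2, the limiting subproblem has a strict local minimizer at $x^*$ as soon as $\gamma-1>\theta-1$, but attraction was proved under $\gamma-1>2(\theta-1)$. A similar factor of two is classical for the size of the penalty parameter near a feasible solution [2].

The next theorem shows that the stronger condition is needed. As in other results on the avoidance of unstable points (see, for example, [13]), random perturbations are used to exclude exceptional runs. They may be arbitrarily small. The proof is a uniqueness argument of Lyapunov–Perron type.

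**Theorem 5.2.** *Let $B=\infty$. Assume that the vectors $e^k$ in (15) are independent and have densities, and that $x^k$ is any solution of (15) that depends measurably on $e^1,\dots,e^k$. Then, with probability one, $\{x^k\}$ does not converge to a nondegenerate minimizer $x^*$ such that $\gamma<2\theta(x^*)-1$.*

*Proof:* By countability, we may fix $x^*$. Consider a run with $x^k\to x^*$. If $g_j(x^*)<0$, the corresponding multiplier reaches zero after finitely many iterations and stays there. By (4), $v^k\to r^*\ne0$. So, for all large $k$, the test (3) fails and $s^{k+1}=(s^k+v^k)/\gamma$.

It follows that $\lambda^{k+1}/\rho_k\to\gamma r^*/(\gamma-1)$. Dividing (15) by $\rho_k$, we see that $x^k$ eventually lies on the face of $x^*$.

From now on, we keep only the free variables and the constraints in $I$. Put $y^k=\lambda^{k+1}/\rho_k$ and $y^*=\gamma r^*/(\gamma-1)$. Given $\eta>0$, the run belongs, for some $N\ge2$, to the event $\mathcal E_N$ that, for all $k\ge N$, $x^k$ lies on the face of $x^*$ and

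$$\frac{\nabla f(x^k)}{\rho_k}+c'(x^k)^Ty^k=\frac{e^k}{\rho_k},\qquad y^k=\frac{y^{k-1}}\gamma+c(x^k), \tag{16}$$

$$\rho_k=\gamma\rho_{k-1}\ge1/\eta,\qquad\|x^k-x^*\|\le\eta,\qquad\|y^k-y^*\|\le\eta .$$

It suffices to show that every $\mathcal E_N$ has probability zero when $\eta$ is small.

After a linear change of the free variables, $H$ is the identity, $J^TJ=\operatorname{diag}(\theta_i)$, and $S=\operatorname{diag}(1-\theta_i)$. Take two runs in $\mathcal E_N$ whose perturbations agree except in the first component of $e^N$, where they differ by $\rho_N\xi$. We will prove that $\xi=0$. Independence and Fubini's theorem then give the result.

Let $d^k$ and $z^k$ be the differences between the two runs in $x^k$ and $y^k$. Both vanish at $k=N-1$. By (16) and the mean value theorem, for $k\ge N$,

$$J^Tz^k+\frac\gamma{\gamma-1}Sd^k=E_1^k+\xi\,[k=N]\,\mathbf e_1,\qquad z^k=\frac{z^{k-1}}\gamma+Jd^k+E_2^k. \tag{17}$$

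Here $[\,\cdot\,]$ is an indicator, $\mathbf e_1$ is the first coordinate vector, and

$$\|E_1^k\|+\|E_2^k\|\le\mu(\eta)(\|d^k\|+\|z^k\|),$$

where $\mu(\eta)\to0$ as $\eta\to0$, independently of $N$. Set $E_1^{N-1}=0$ and $G^k=(\gamma-1)(E_1^k-E_1^{k-1}/\gamma-J^TE_2^k)$. Eliminating $z^k$ from (17), we get

$$(\gamma-\theta_i)d_i^k-(1-\theta_i)d_i^{k-1}=G_i^k+(\gamma-1)\xi\,[i=1]\left([k=N]-\frac{[k=N+1]}\gamma\right). \tag{18}$$

Since $1<\gamma<2\theta_1-1$, we can choose $R>1$ such that

$$R|\gamma-\theta_1|<\theta_1-1\quad\text{and}\quad R|\gamma-\theta_i|\ne|1-\theta_i|\ \text{ for all } i.$$

For a bounded sequence, write $\|d\|_R=\sup_{k\ge N}R^{N-k}\|d^k\|$. The constants in the estimates below do not depend on $N$ or $\eta$.

Let $i\ne1$. The delayed sequence $\{d_i^{k-1}\}$ has norm $\|d_i\|_R/R$. So, by (18) and the triangle inequality,

$$\Big|\,|\gamma-\theta_i|-|1-\theta_i|/R\,\Big|\;\|d_i\|_R\le\|G\|_R .$$

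For $i=1$, let $T=\sup_{k\ge N+1}R^{N-k}|d_1^k|$. The equations (18) with $k\ge N+2$ give

$$(\theta_1-1)T\le R|\gamma-\theta_1|T+R\|G\|_R,$$

so $T=O(\|G\|_R)$. Adding the equation for $k=N$ to $\gamma$ times the equation for $k=N+1$ eliminates $\xi$ and yields

$$(\gamma-1)\theta_1d_1^N+\gamma(\gamma-\theta_1)d_1^{N+1}=G_1^N+\gamma G_1^{N+1}.$$

Hence $d_1^N=O(\|G\|_R)$ as well.

We have proved that $\|d\|_R=O(\|G\|_R)$. The second equation in (17) gives $\|z\|_R=O(\|d\|_R+\|E_2\|_R)$. Therefore

$$\|d\|_R+\|z\|_R\le O(\mu(\eta))\,(\|d\|_R+\|z\|_R).$$

For small $\eta$, this forces $d=z=0$. Then $\xi=0$ by (17). $\square$

For example, let $h(x)=(3(x^2-1),\,2(x-1))$ and $\Omega=[-2,2]$. The point $x=1$ is feasible, and $x^*=-2/3$ is a nondegenerate minimizer with $H=10$ and $J^TJ=20$, so $\theta(x^*)=2$. With a safeguard, $x^*$ attracts for every $\gamma$. Without it, $x^*$ attracts if $\gamma>3$ and is almost surely not the limit if $\gamma<3$.

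For quadratic constraints, the minimizers that are not excluded by Theorem 5.2 carry global information.

**Theorem 5.3.** *Assume that the components of $c$ are polynomials of degree at most two. Let $x^*$ be a nondegenerate minimizer in the interior of $\Omega$ such that $\gamma\ge2\theta(x^*)-1$. Then, for all $x\in\Omega$,*

$$\|r(x)\|\ge\|r^*\|-\frac{\gamma-1}{\gamma+1}\,\frac{M_c^2\|x-x^*\|^2}{2\|r^*\|}.$$

*Proof:* The hypothesis says that $(\gamma+1)H\succeq2J^TJ$, that is, $S\succeq-\frac{\gamma-1}{\gamma+1}J^TJ$. At $x^*$, the quadratic function $\langle r^*,c(x)\rangle$ has value $\|r^*\|^2$, zero gradient, and Hessian $S$. Since $r^*\in K$,

$$\|r^*\|\,\|r(x)\|\ge\langle r^*,c(x)\rangle\ge\|r^*\|^2-\frac{\gamma-1}{2(\gamma+1)}\|J(x-x^*)\|^2 .$$

The result follows from $\|J\|\le M_c$. $\square$

Suppose, then, that the constraints are quadratic and that

$$\frac{\gamma-1}{\gamma+1}\le\frac{2\delta^2}{M_c^2\|u-\ell\|^2}.$$

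In the setting of Theorem 5.2, with probability one, convergence to an interior nondegenerate minimizer with $\|r^*\|>\delta$ can occur only if the problem is infeasible. The example above shows that no choice of $\gamma$ gives this guarantee when $B<\infty$.

## 6 Conclusions

When the safeguard does not act, the meaning of an infeasible outcome is determined by the penalty growth factor, and that factor acts in two opposite directions. A large $\gamma$ prevents the iterates from remaining at clearly nonstationary infeasible points, with the exact relative accuracy $2\gamma/(1+\gamma^2)$. A small $\gamma$ prevents convergence to those infeasible local minimizers for which $\theta>(\gamma+1)/2$. A finite safeguard eventually removes the first kind of failure for every $\gamma$, but it also makes every nondegenerate minimizer attracting.

With the parameters of Algencan, a large penalty parameter is not by itself evidence of an infeasible stationary point. The gradient of the infeasibility should be examined before that diagnosis is reported.

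Some cases remain open. The first threshold was proved to be exact for $\tau=1/2$ and $\gamma\ge5$, and the cases of equality in both thresholds were not considered. Theorem 5.2 excludes convergence to certain points, but it does not assert that a feasible point is found instead.
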